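\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\real}{\mathbb{R}}
\newcommand{\pwpar}[1]{\mathsf{PW}\langle #1\rangle}
\newcommand{\nwpar}[1]{\mathsf{NW}\langle #1\rangle}

\title{Possible Winners in One-Dimensional Spatial Voting:\\
A Short Proof for Two-Valued Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial spatial voting, the candidates are known points, each voter lies somewhere in a given box, and voters rank candidates by distance. Imber, Israel, Brill, Shachnai, and Kimelfeld proved that, in one dimension, possible winners can be found in polynomial time under every two-valued positional scoring rule. Their proof rests on an algorithm for scheduling equal-length jobs on parallel machines. We give a short, self-contained proof. It starts with every voter at her leftmost position and repeatedly either shifts one ballot by one step or swaps two ballots. One potential function bounds the number of moves, and one counting invariant proves correctness. No scheduling, matching, shortest-path, or linear-programming result is used. We also give a short proof of their theorem that, in every fixed dimension, necessary winners can be found in polynomial time under every positional scoring rule.
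\end{abstract}

\section{Introduction}

Spatial voting places an election in $\real^d$: each coordinate is an issue, and a voter prefers nearer candidates to farther ones. The positions of candidates are usually public, but those of voters are known only roughly. \citet{imber} model this by giving each voter an interval on each issue. Following \citet{konczak}, they ask whether a given candidate wins for some choice of voter positions (the \emph{possible-winner} problem $\pwpar{d}$) or for all choices (the \emph{necessary-winner} problem $\nwpar{d}$).

Their central result on possible winners is that $\pwpar{1}$ is tractable for every two-valued scoring rule \cite[Theorem~4]{imber}, that is, for $k$-approval where $k$ may depend on the number $m$ of candidates. This separates the spatial model from the model of partial orders, in which the problem is NP-complete already for $2$-approval \cite{betzler}. The proof first modifies the profile so that the distinguished candidate has a fixed score. It then turns voters into jobs of equal length, with release times and deadlines, and calls an algorithm that schedules such jobs on identical machines. The combinatorial difficulty lies inside that algorithm.

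We prove the same theorem directly (Theorem~\ref{thm:pw}). On a line, a $k$-approval ballot is a block of $k$ consecutive candidates. We guess the winning score and put every block as far left as it can go. As long as the scores are wrong, we shift one block to the right or exchange two blocks. Every voter holds a legal ballot throughout, so we never have to show that ballots can be matched to voters. The whole analysis consists of Lemmas~\ref{lem:terminate} and~\ref{lem:invariant}. Table~\ref{tab:compare} compares it with the known routes to the theorem.

As a complement, we shorten the proof that $\nwpar{d}$ is tractable for every fixed $d$ and every positional scoring rule \cite[Theorem~2]{imber}. The original proof bounds the number of rankings, constructs the incidence graph of a hyperplane arrangement, and solves a linear program for each cell. We replace these three steps by an explicit list of test points (Theorem~\ref{thm:nw}). In both cases the gain is in the proof, and we claim no improvement in running time. We do not revisit the other results of \cite{imber}.

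\begin{table}[t]
\centering
\small
\begin{tabular}{p{0.36\textwidth}p{0.56\textwidth}}
\toprule
\textbf{Route} & \textbf{Core of the argument}\\
\midrule
Reduction of \cite{imber}, then \cite{simons} & Earliest-deadline scheduling with backtracking\\
\addlinespace
Reduction of \cite{imber}, then \cite{brucker} & Linear programming, and rounding of a fractional schedule\\
\addlinespace
Reduction of \cite{imber}, then \cite{durr} & A system of inequalities over time intervals, its integral solution by shortest paths, and Hall's theorem\\
\addlinespace
This paper, without the reduction & Shifts and swaps, with one potential [Lemma~\ref{lem:terminate}] and one invariant [Lemma~\ref{lem:invariant}]\\
\bottomrule
\end{tabular}
\caption{Proofs that $\pwpar{1}$ is tractable for two-valued rules. All of them begin with the description of ballots as blocks (Lemma~\ref{lem:blocks}).}
\label{tab:compare}
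\end{table}

\paragraph{Related work.}
\citet{imber} use a scheduling algorithm of Vakhania, and several others can take its place. \citet{simons} gave a greedy algorithm with backtracking, and faster algorithms followed \cite{warmuth,lopez}. \citet{brucker} round the solution of a linear program. The simplest treatment that we know is that of \citet{durr}. They describe a set of time slots by its prefix counts, solve a totally unimodular system for these counts by shortest paths, and use Hall's theorem to assign the jobs to the slots.

Our proof borrows from two of these works. Its invariant is stated in the prefix counts of \citet{durr}. Our choice of the voter to move resembles the backtracking step of \citet{simons}, which looks for the last scheduled job with a later deadline. The general plan of advancing without ever passing a solution is also familiar, from label-correcting algorithms and deferred acceptance. The difference is that we keep all voters within their ranges and repair only the scores, in unit steps. For scheduling with times written in binary, unit steps would give only a pseudo-polynomial bound. In an election there are at most $m$ blocks, so they suffice.

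On the voting side, \citet{shachnai} solve $\pwpar{1}$ for all scoring rules with a constant number of nonzero scores, by dynamic programming for a more general scheduling problem. That result allows more than two score values, but it does not cover $k$-approval when $k$ grows with $m$.

\section{Preliminaries}

We recall the model of \citet{imber}. We write $[n]$ for $\{1,\dots,n\}$.

\subsection{Voting Profiles}
There are $m\ge2$ candidates $c_1,\dots,c_m$, which we identify with distinct points of $\real^d$, and $n\ge1$ voters $v_1,\dots,v_n$. A voter at the point $z$ ranks the candidates by increasing Euclidean distance from $z$. She resolves ties by her own linear order on the candidates, which is part of the input. The list of the $n$ rankings is a \emph{ranking profile}.

\subsection{Voting Rules}
A \emph{positional scoring rule} specifies, for each $m$, a nonincreasing and nonconstant vector of $m$ natural numbers, computable in time polynomial in $m$. Each voter awards the $i$th number to her $i$th candidate. The \emph{score} of a candidate is the sum of its awards, and all candidates of maximum score are \emph{winners}.

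The rule is \emph{two-valued} if each vector contains exactly two distinct values. Replacing them by $1$ and $0$ does not change the winners. Such a rule is therefore \emph{$k$-approval} for some $k=k(m)\in[m-1]$: each voter \emph{approves} her first $k$ candidates, and a candidate's score is its number of approvals.

\subsection{Partial Spatial Profiles}
A \emph{partial spatial profile} gives each voter $v_j$ a box $P_j\subseteq\real^d$, that is, a product of $d$ nonempty closed intervals. Candidate coordinates and interval endpoints are rationals written in binary. (Infinite endpoints are handled in footnotes.) A \emph{completion} places each voter at a point of her box, and so determines a ranking profile. The input to $\pwpar{d}$ and $\nwpar{d}$ consists of the candidates, a partial spatial profile, and one distinguished candidate. The first problem asks whether this candidate wins in some completion, and the second whether it wins in all completions.

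\section{Computing Possible Winners}

This section proves the main theorem.

\begin{theorem}[{\cite[Theorem~4]{imber}}]\label{thm:pw}
For every two-valued positional scoring rule, there is a polynomial-time algorithm for $\pwpar{1}$.
\end{theorem}

Let the rule be $k$-approval with $k=k(m)$. Number the candidates so that $c_1<\dots<c_m$, let $c_p$ be the distinguished candidate, and write $P_j=[\ell_j,u_j]$.

\subsection{Ballots as Blocks}

For $h\in[m-k+1]$, \emph{block $h$} is the set $\{c_h,\dots,c_{h+k-1}\}$. The following observation is from \cite{imber}. We include a proof, which covers arbitrary tie-breaking.

\begin{lemma}\label{lem:blocks}
At every position, $v_j$ approves a block. If she approves block $a_j$ at $\ell_j$ and block $b_j$ at $u_j$, then the blocks that she approves at the points of $P_j$ are exactly $a_j,a_j+1,\dots,b_j$.
\end{lemma}

\begin{proof}
A candidate lying between two others is strictly closer to the voter than at least one of them. Hence, at position $z$, she approves a block $f(z)$. Put $\mu_h=(c_h+c_{h+k})/2$ for $h\in[m-k]$, and $\mu_0=-\infty$, $\mu_{m-k+1}=+\infty$. These values strictly increase. If $f(z)=h$, then she prefers $c_{h+k-1}$ to $c_{h-1}$ and $c_h$ to $c_{h+k}$, whenever these candidates exist, so $\mu_{h-1}\le z\le\mu_h$. Thus $f$ is nondecreasing, and it takes each value $h$ on the nonempty interval $(\mu_{h-1},\mu_h)$. It therefore maps $[\ell_j,u_j]$ onto $\{f(\ell_j),\dots,f(u_j)\}$.
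\end{proof}

We compute $a_j$ and $b_j$ by ranking the candidates from the two ends of $P_j$.\footnote{If $\ell_j=-\infty$, take $a_j=1$. If $u_j=+\infty$, take $b_j=m-k+1$.} A \emph{placement} is an integer vector $x=(x_1,\dots,x_n)$ with $a_j\le x_j\le b_j$ for all $j$. By Lemma~\ref{lem:blocks}, the placements are exactly the lists of blocks that arise from completions. For every integer $r$, let
\[
N_x(r)=|\{j : x_j\le r\}|.
\]
Block $x_j$ contains $c_r$ if and only if $r-k<x_j\le r$, so the score of $c_r$ is
\begin{equation}\label{eq:score}
s(x,c_r)=N_x(r)-N_x(r-k).
\end{equation}

\subsection{Shifting and Swapping}

Call a placement \emph{$q$-winning} if $c_p$ has score $q$ and no candidate has a higher score. Algorithm~\ref{alg:main} searches for such a placement, making any unspecified choice arbitrarily. It is guided by \eqref{eq:score}: if $c_r$ has too many approvals then $N_x(r)$ should drop, and if $c_p$ has too few then $N_x(p-k)$ should drop. Either way, some block has to move past a threshold $t$, and we pick the nearest one that is able to do so.

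\begin{algorithm}[ht]
\caption{Shift or Swap}\label{alg:main}
\DontPrintSemicolon
\KwIn{the bounds $a_j,b_j$ for $j\in[n]$, and the integers $m,k,p,q$}
\KwOut{a $q$-winning placement, or ``none''}
$x\leftarrow(a_1,\dots,a_n)$\;
\While{\textup{$x$ is not $q$-winning}}{
  \leIf{\textup{some $c_r$ has $s(x,c_r)>q$}}{$t\leftarrow r$}{$t\leftarrow p-k$}
  \lIf{\textup{no $j$ satisfies $x_j\le t<b_j$}}{\Return ``none''}
  among all $j$ with $x_j\le t<b_j$, choose one with the largest $x_j$\;
  \eIf{\textup{some $i$ satisfies $a_i\le x_j<x_i\le t$}}{
    exchange the values of $x_i$ and $x_j$ \tcp*{swap}
  }{
    $x_j\leftarrow x_j+1$ \tcp*{shift}
  }
}
\Return $x$\;
\end{algorithm}

The choice of $j$ guarantees that, just before each move,
\begin{equation}\label{eq:choice}
b_i\le t\qquad\text{for every $i$ with } x_j<x_i\le t .
\end{equation}

\begin{lemma}\label{lem:terminate}
In Algorithm~\ref{alg:main}, the vector $x$ is always a placement, and there are at most $nm^2$ moves.
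\end{lemma}

\begin{proof}
A shift is legal because $x_j<b_j$. A swap is legal because $a_i\le x_j<x_i\le b_i$ and $a_j\le x_j<x_i<b_j$. The integer $\sum_{j=1}^n b_jx_j$ lies between $0$ and $nm^2$. A shift increases it by $b_j>0$. A swap increases it by $(b_j-b_i)(x_i-x_j)$, which is positive since $b_i\le t<b_j$ by \eqref{eq:choice}.
\end{proof}

\begin{lemma}\label{lem:invariant}
If a $q$-winning placement exists, then Algorithm~\ref{alg:main} does not return ``none''.
\end{lemma}

\begin{proof}
Fix a $q$-winning placement $y$, and let $\Delta(r)=N_x(r)-N_y(r)$ for the current $x$. We show that
\[
\Delta(r)\ge0\quad\text{for all integers $r$}
\]
throughout the run. This holds at the start, since $a_j\le y_j$ for all $j$.

Suppose that it holds when an iteration begins. By \eqref{eq:score}, every candidate $c_r$ satisfies $s(x,c_r)-s(y,c_r)=\Delta(r)-\Delta(r-k)$. If $t$ was chosen because $s(x,c_t)>q\ge s(y,c_t)$, then $\Delta(t)>\Delta(t-k)\ge0$. Otherwise $t=p-k$ and $s(x,c_p)<q=s(y,c_p)$, so $\Delta(t)>\Delta(p)\ge0$. In both cases $\Delta(t)>0$. Hence some $j$ has $x_j\le t<y_j\le b_j$, and this iteration does not return ``none''.

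A swap does not change $\Delta$. A shift from $h=x_j$ to $h+1$ lowers $\Delta(h)$ by one and changes no other value, so we need $\Delta(h)>0$ before the shift. Consider any $i$ with $h<x_i\le t$. We have $a_i>h$ because no swap was available, and $b_i\le t$ by \eqref{eq:choice}. So $h<y_i\le t$ as well. Counting these voters gives
\[
N_x(t)-N_x(h)\le N_y(t)-N_y(h),
\]
that is, $\Delta(h)\ge\Delta(t)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pw}]
The candidate $c_p$ is a possible winner exactly when a $q$-winning placement exists for some $q\in\{0,\dots,n\}$. Run Algorithm~\ref{alg:main} for each such $q$. By Lemmas~\ref{lem:terminate} and~\ref{lem:invariant}, each run stops after at most $nm^2$ moves, and it returns a $q$-winning placement if and only if one exists. An iteration takes $O(n+m)$ arithmetic operations, using \eqref{eq:score} for the scores.
\end{proof}

For an example, take $m=7$, $k=2$, $p=4$, $q=1$, and three voters with $(a_j,b_j)$ equal to $(1,6)$, $(2,3)$, and $(3,4)$. If the algorithm always selects the smallest $r$, the run is
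\[
(1,2,3)\to(1,3,3)\to(1,3,4)\to(2,3,4)\xrightarrow{\text{swap}}(3,2,4)\to(4,2,4)\to(5,2,4)\to(6,2,4).
\]
The last placement is the only $1$-winning one. The second voter moves beyond her block in that placement, and the swap brings her back. This is why the invariant compares counts and not individual voters.

\section{Computing Necessary Winners}

We now allow any fixed dimension and any positional scoring rule. This section is independent of the previous one.

\begin{theorem}[{\cite[Theorem~2]{imber}}]\label{thm:nw}
For every fixed $d\ge1$ and every positional scoring rule, there is a polynomial-time algorithm for $\nwpar{d}$.
\end{theorem}

As in \cite{imber}, the task is to list the possible rankings of a single voter with box $P$. Let $H$ consist of the $\binom m2$ bisecting hyperplanes of pairs of candidates and the at most $2d$ hyperplanes given by the bounds of $P$. A \emph{corner} is a point of $P$ that is the only common point of some $d$ members of $H$. The next lemma uses the standard device of averaging vertices to reach the relative interior of a polytope.

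\begin{lemma}\label{lem:corners}
Every ranking that the voter has at a point of $P$ is also her ranking at the average of some set of at most $d+1$ corners.
\end{lemma}

\begin{proof}
Fix $z\in P$. For each ordered pair $c\ne c'$ of candidates, consider the affine function $g(y)=\|y-c\|^2-\|y-c'\|^2$. Let $Q$ be the set of $y\in P$ such that $g(y)\le0$ for every $g$ with $g(z)\le0$. Then $Q$ is a polytope containing $z$. Each vertex of $Q$ is determined by $d$ tight constraints, and so is a corner. Choose a maximal affinely independent set $W$ of vertices. It has at most $d+1$ elements, its affine hull contains $z$, and its average $w$ lies in $Q$.

If $g(z)=0$, then both $g$ and $-g$ are nonpositive on $Q$, so $g(w)=0$. If $g(z)<0$, then $g$ is nonpositive on $W$ and does not vanish on all of $W$, so $g(w)<0$. Thus $w$ and $z$ give the same strict comparisons and the same ties.
\end{proof}

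\begin{proof}[Proof of Theorem~\ref{thm:nw}]
For each voter, find the $O(m^{2d})$ corners by solving $d\times d$ linear systems, and rank the candidates from each of the $O(m^{2d(d+1)})$ averages. All averages lie in her box, so by Lemma~\ref{lem:corners} this lists exactly her possible rankings, in polynomial time.\footnote{If $P$ is unbounded, let $H$ include only its finite bounds, along with the bisectors. Compute a point in each nonempty intersection of at most $d$ members of $H$, and intersect $P$ with a cube that has all these points in its interior. No ranking is lost. Indeed, define $Q$ from $z$ and the original box. A minimal face of the polyhedron $Q$ is such an intersection, so $Q$ contains an interior point $y$ of the cube. For small $\varepsilon>0$, the point $y+\varepsilon(z-y)$ lies in both $P$ and the cube and gives the same ranking as $z$.}

We finish with the pairwise test of \citet{xia}, as do \citet{imber}. The distinguished candidate $c$ is a necessary winner exactly when no rival $c'$ outscores it in any completion. Voters are placed independently, so the largest possible lead of $c'$ over $c$ is the sum of the largest leads that the individual voters can give. We read these from the lists, and accept if no rival has a positive sum.
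\end{proof}

\section{Conclusions}

In one dimension, possible winners under two-valued rules can be found by shifting and swapping ballots, and the proof needs only counting. The same argument decides, for $k$-approval on a line, whether some completion meets given lower and upper bounds on all scores. One takes $t=r$ if the score of $c_r$ is above its upper bound, and $t=r-k$ if it is below its lower bound. In particular, it decides whether a candidate can be the unique winner. The argument depends on \eqref{eq:score}, which writes each score as a difference of two prefix counts. We do not know how to extend it to rules such as Borda, whose scores do not have this form.

\end{document}
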